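# A Projection Proof of Sequential Optimality Conditions for Bilevel Multiobjective Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Laghdir established a sequential formula for the subdifferential of a sum of composed and multi-composed functions, and deduced characterizations of the efficient, weakly efficient and properly efficient solutions of a bilevel fractional program with an extremal value function. We give a short proof of these results in their original setting. The spaces are finite-dimensional, the data satisfy convexity, closedness and monotonicity assumptions, and no constraint qualification is imposed. For proper efficiency, the denominators are bounded above and away from zero. Each term of the required sequences comes from projecting one point onto one closed convex set. No sequential sum rule, conjugate function or variational principle is used.

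**Keywords** Sequential optimality conditions · Convex subdifferential · Metric projection · Bilevel programming · Multiobjective fractional programming

## 1 Introduction

In a bilevel program with an extremal value function, the follower influences the leader only through the optimal value of the lower-level problem. Necessary conditions for such programs go back to Shimizu and Ishizuka [1]. Aboussoror and Adly [2] characterized optimality by duality, and Wang and Zhang [3] treated several objectives. Both papers assume a constraint qualification.

Laghdir [4] dispensed with this assumption for the problem

$$(\mathcal{BMFP})\qquad \text{v-}\min\Big\{\Big(\frac{f_1(x,v(x))}{g_1(x,v(x))},\dots,\frac{f_p(x,v(x))}{g_p(x,v(x))}\Big): x\in A,\ h(x,v(x))\in -K_s\Big\},$$

where $v(x):=\min\{f(x,b):b\in B\}$ and the data satisfy the convexity, closedness and monotonicity assumptions listed in Section 4. The central result is a sequential subdifferential formula [4, Theorem 2], from which the optimality conditions [4, Theorems 3–5] follow. Its proof invokes the sequential sum rule of Laghdir, Dali and Moustaid [5], a rule of the type introduced by Thibault [6, 7]. The analytic difficulty lies in that rule.

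We know of two routes to such rules. The first derives a formula for $\varepsilon$-subgradients by conjugate duality, and then moves to exact subgradients at nearby points by a refined Brøndsted–Rockafellar theorem. It is followed by Thibault [7], by Boţ, Csetnek and Wanka [8, 9], and by Moustaid et al. [10]. The second, which underlies fuzzy sum rules, gives each function its own variable and penalizes the differences between the variables (see [11–13]). In finite dimensions one then solves a sequence of penalized problems, shows by a limiting argument that the minimizers converge and the penalty terms vanish, and applies a sum rule to each penalized problem.

Our aim is to replace all these steps by one projection. We thicken an epigraph by a horizontal disc of radius $\varepsilon$ and project onto it the point lying $\varepsilon^2$ below the reference point. Three substitutions in the projection inequality give an exact subgradient together with explicit error bounds. Nothing has to be corrected afterwards, and there is no subsequence to extract.

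The ingredients have precedents. Without its error bounds, our Lemma 1 is essentially the finite-dimensional case of the perturbation theorem in [8], which is applied to composite problems in [9]. These two papers are the closest to ours in structure. Obtaining subgradients by projection onto an epigraph is classical. Supporting hyperplanes that almost contain a tangent line were constructed by Taylor [14], and related results for bounded convex sets are due to Simons [15] and to Clarke and Ledyaev [16]. Duplicating variables is a standard device [11, 17]. Replacing compositions by epigraph constraints, as well as Lemmas 2 and 3 and Proposition 1, can be found in [4] and its sources, and we prove these again. What we contribute is the projection proof of Lemma 1 and the resulting short derivation of the theorems.

Section 2 fixes the notation. Section 3 proves the subdifferential formula, and Section 4 deduces the three optimality theorems.

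## 2 Preliminaries

All spaces are Euclidean, and all cones are convex and contain $0$. For a cone $K$, we write $y\leqq_K y'$ if $y'-y\in K$, and we put $K^*:=\{y^*:\langle y^*,k\rangle\ge0\ \forall k\in K\}$.

A vector-valued map $\varphi$ may take an adjoined greatest value $+\infty$. Its domain $\operatorname{dom}\varphi$ is the set where it does not, and it is proper if this set is nonempty. It is $K$-convex, respectively $K$-epi closed, if
$$\operatorname{epi}\varphi=\{(x,\varphi(x)+k):x\in\operatorname{dom}\varphi,\ k\in K\}$$
is convex, respectively closed. A map is nondecreasing if it preserves the given orders on the whole space. A composition equals $+\infty$ wherever its inner map does. In particular, $y^*\circ\varphi:=\langle y^*,\varphi(\cdot)\rangle$ equals $+\infty$ outside $\operatorname{dom}\varphi$, even for $y^*=0$.

The indicator function of a set $C$ is $\delta_C$, and $N_C:=\partial\delta_C$ is its normal cone. For a proper function $\Theta$, a point $\bar\xi\in\operatorname{dom}\Theta$ and a subgradient $\xi^*\in\partial\Theta(\xi)$, we define the *gap at $\bar\xi$* by
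$$\Delta_\Theta(\xi,\xi^*):=\Theta(\bar\xi)-\Theta(\xi)+\langle\xi^*,\xi-\bar\xi\rangle .$$
It is nonnegative by the subgradient inequality.

Two observations follow directly from the definitions.

- **(O1)** If $\Theta(\xi)=\sum_j\Theta_j(\xi_j)$ is a sum of proper functions of independent variables, then $\partial\Theta(\xi)=\prod_j\partial\Theta_j(\xi_j)$, and the gap of $\Theta$ is the sum of the gaps of the $\Theta_j$.
- **(O2)** A linear form attains its maximum over a cone $K$ at $k\in K$ if and only if it is nonpositive on $K$ and vanishes at $k$.

The only result quoted in Section 3 is the projection theorem: a nonempty closed convex set $C$ has a point $\bar c$ nearest to any given point $c_0$, and $\langle c_0-\bar c,c-\bar c\rangle\le0$ for all $c\in C$. If $c_0\notin C$, the nonzero vector $\nu:=c_0-\bar c$ therefore satisfies
$$\langle\nu,c\rangle\le\langle\nu,\bar c\rangle<\langle\nu,c_0\rangle\qquad\text{for all }c\in C.\tag{1}$$

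Section 4 also uses two textbook facts about convex functions that are finite on the whole space. In both, $C$ is a nonempty convex set.

- **(F1)** Such a function $k$ is continuous and has a subgradient at every point. A point $c\in C$ minimizes it over $C$ if and only if $0\in\partial k(c)+N_C(c)$ [18, Corollary 10.1.1, Theorems 23.4 and 27.4].
- **(F2)** For such functions $k_1,\dots,k_p$, one has $\max_jk_j\ge0$ on $C$ if and only if some convex combination of them is nonnegative on $C$ [19].

Finally, consider objectives $R_1,\dots,R_p$ on a set $\mathcal A$. Fix $\bar x\in\mathcal A$ and put $Q_i:=R_i-R_i(\bar x)$. The point $\bar x$ is

- *efficient* if no $x\in\mathcal A$ has all $Q_i(x)\le0$ and some $Q_j(x)<0$;
- *weakly efficient* if no $x\in\mathcal A$ has all $Q_i(x)<0$;
- *properly efficient* in the sense of Geoffrion [20] if it is efficient and there is $M>0$ such that, whenever $x\in\mathcal A$ and $Q_i(x)<0$, some $j$ satisfies $-Q_i(x)\le MQ_j(x)$.

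With $t^\pm:=\max\{\pm t,0\}$, proper efficiency says exactly that, for some $M>0$,
$$\max_iQ_i^-\le M\max_jQ_j^+\quad\text{on }\mathcal A.\tag{2}$$

## 3 The Sequential Formula for Composed and Multi-composed Functions

Let $\mathbb R^q$ and $\mathbb R^s$ be ordered by cones $K_q$ and $K_s$. We study
$$F:=\sum_{i=1}^pf_i\circ\varphi+\sum_{i=1}^pg_i\circ\varphi+l\circ h\circ\varphi+\psi$$
under the following assumptions:

- $f_i,g_i:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ and $l:\mathbb R^s\to\mathbb R\cup\{+\infty\}$ are proper, convex, lower semicontinuous and nondecreasing;
- $h:\mathbb R^q\to\mathbb R^s\cup\{+\infty\}$ is proper, $K_s$-convex, $K_s$-epi closed and nondecreasing;
- $\varphi:\mathbb R^m\to\mathbb R^q\cup\{+\infty\}$ is proper, $K_q$-convex and $K_q$-epi closed;
- $\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

The further assumption $\varphi(\operatorname{dom}\varphi)\subseteq\operatorname{dom}h$ made in [4] will not be needed.

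The first lemma contains all the analysis.

**Lemma 1** *Let $\Theta$ be a proper, convex and lower semicontinuous function on a Euclidean space. Let $P$ be the orthogonal projector onto a subspace $V$, and let $\bar\xi\in V\cap\operatorname{dom}\Theta$. Then $\bar\xi$ minimizes $\Theta$ over $V$ if and only if there are sequences $\xi_n$ and $\xi_n^*\in\partial\Theta(\xi_n)$ with*
$$\xi_n\to\bar\xi,\qquad P\xi_n^*\to0,\qquad\Delta_\Theta(\xi_n,\xi_n^*)\to0.$$

*Proof* ($\Rightarrow$) After a translation we may assume that $\bar\xi=0$ and $\Theta(0)=0$. Fix $\varepsilon>0$ and put
$$U:=\{e\in V:\|e\|\le\varepsilon\},\qquad C:=\operatorname{epi}\Theta+U\times\{0\}.$$
The set $C$ is convex, and it is closed because $U$ is compact. It contains $(0,0)$. It does not contain $c_0:=(0,-\varepsilon^2)$, because $\Theta\ge0$ on $V$.

Let $\bar c=(\xi+e,\rho)$ be the projection of $c_0$ onto $C$, where $(\xi,\rho)\in\operatorname{epi}\Theta$ and $e\in U$. Write $c_0-\bar c=(a,-\tau)$. By (1),
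$$\langle a,\xi'+e'\rangle-\tau\rho'\ \le\ \langle a,\xi+e\rangle-\tau\rho\ <\ \tau\varepsilon^2\qquad\text{for all }(\xi',\rho')\in\operatorname{epi}\Theta,\ e'\in U.$$
We make three substitutions.

1. Taking $(\xi',\rho',e')=(0,0,0)$ gives $\tau>0$. Put $\xi^*:=a/\tau$.
2. Taking $e'=e$ gives $\Theta(\xi')\ge\rho+\langle\xi^*,\xi'-\xi\rangle$ for all $\xi'$. Since $\rho\ge\Theta(\xi)$, it follows that $\rho=\Theta(\xi)$ and $\xi^*\in\partial\Theta(\xi)$.
3. Taking $(\xi',\rho')=(\xi,\rho)$ and maximizing over $e'\in U$ gives $\langle\xi^*,\xi\rangle-\Theta(\xi)+\varepsilon\|P\xi^*\|<\varepsilon^2$.

Since $(0,0)\in C$, we also have $\|\xi+e\|\le\|\bar c-c_0\|\le\varepsilon^2$. Thus
$$\|\xi-\bar\xi\|\le\varepsilon+\varepsilon^2,\qquad\Delta_\Theta(\xi,\xi^*)+\varepsilon\|P\xi^*\|<\varepsilon^2.\tag{3}$$
The gap is nonnegative, so the choice $\varepsilon=1/n$ gives the required sequences.

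($\Leftarrow$) For every $\zeta\in V$, the subgradient inequality at $\xi_n$ reads
$$\Theta(\zeta)\ge\Theta(\bar\xi)-\Delta_\Theta(\xi_n,\xi_n^*)+\langle P\xi_n^*,\zeta-\bar\xi\rangle .$$
The right-hand side tends to $\Theta(\bar\xi)$. □

The second lemma describes the normals to an epigraph. It applies equally to $h$.

**Lemma 2** *Let $(x,y)\in\operatorname{epi}\varphi$. Then $(x^*,y^*)\in N_{\operatorname{epi}\varphi}(x,y)$ if and only if*
$$x^*\in\partial(-y^*\circ\varphi)(x),\qquad-y^*\in K_q^*,\qquad\langle-y^*,y-\varphi(x)\rangle=0.$$

*Proof* Normality means that
$$\big[\langle x^*,x'\rangle+\langle y^*,\varphi(x')\rangle\big]+\langle y^*,k\rangle$$
attains its maximum over $(x',k)\in\operatorname{dom}\varphi\times K_q$ at $(x,y-\varphi(x))$. The two variables are independent. Maximality in $x'$ is the first condition, and by (O2) maximality in $k$ is the other two. □

We can now prove [4, Theorem 2]. Conditions involving $i$ are meant for $i=1,\dots,p$, and limits are taken as $n\to\infty$.

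**Theorem 1** *Under the assumptions of this section, let $\bar x\in\operatorname{dom}F$, $\bar y:=\varphi(\bar x)$ and $\bar z:=h(\bar y)$. Then $x^*\in\partial F(\bar x)$ if and only if there are sequences*
$$w_n\in\operatorname{dom}\psi,\quad(x_n,y_n)\in\operatorname{epi}\varphi,\quad u_n^i\in\operatorname{dom}f_i,\quad w_n^i\in\operatorname{dom}g_i,\quad(r_n,t_n)\in\operatorname{epi}h,\quad z_n\in\operatorname{dom}l,$$
*and starred sequences in the corresponding Euclidean spaces, such that*

$$\begin{cases}
w_n^*\in\partial\psi(w_n),\quad u_n^{i*}\in\partial f_i(u_n^i),\quad w_n^{i*}\in\partial g_i(w_n^i),\quad z_n^*\in\partial l(z_n),\\
x_n^*\in\partial(-y_n^*\circ\varphi)(x_n),\quad-y_n^*\in K_q^*,\quad\langle-y_n^*,y_n-\varphi(x_n)\rangle=0,\\
r_n^*\in\partial(-t_n^*\circ h)(r_n),\quad-t_n^*\in K_s^*,\quad\langle-t_n^*,t_n-h(r_n)\rangle=0,
\end{cases}\tag{4}$$

$$w_n^*+x_n^*\to x^*,\qquad\sum_{i=1}^p(u_n^{i*}+w_n^{i*})+r_n^*+y_n^*\to0,\qquad t_n^*+z_n^*\to0,\tag{5}$$

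$$w_n,\,x_n\to\bar x,\qquad y_n,\,r_n,\,u_n^i,\,w_n^i\to\bar y,\qquad t_n,\,z_n\to\bar z,\tag{6}$$

*and*

$$\begin{cases}
f_i(u_n^i)-f_i(\bar y)-\langle u_n^{i*},u_n^i-\bar y\rangle\to0,\\
g_i(w_n^i)-g_i(\bar y)-\langle w_n^{i*},w_n^i-\bar y\rangle\to0,\\
\psi(w_n)-\psi(\bar x)-\langle w_n^*,w_n-\bar x\rangle\to0,\\
l(z_n)-l(\bar z)-\langle z_n^*,z_n-\bar z\rangle\to0,\\
-\langle x_n^*,x_n-\bar x\rangle-\langle y_n^*,y_n-\bar y\rangle\to0,\\
-\langle r_n^*,r_n-\bar y\rangle-\langle t_n^*,t_n-\bar z\rangle\to0.
\end{cases}\tag{7}$$

*Proof* For $\xi=(w,x,y,(u^i)_i,(w^i)_i,r,t,z)$, put
$$\Theta(\xi):=\big[\psi(w)-\langle x^*,w\rangle\big]+\delta_{\operatorname{epi}\varphi}(x,y)+\sum_if_i(u^i)+\sum_ig_i(w^i)+\delta_{\operatorname{epi}h}(r,t)+l(z).$$
This function is proper, convex and lower semicontinuous. Let $V$ be the subspace defined by
$$w=x,\qquad u^i=w^i=r=y,\qquad t=z.$$
It is parametrized by $(x,y,z)$. Let $\bar\xi\in V$ correspond to $(\bar x,\bar y,\bar z)$.

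At a point of $V\cap\operatorname{dom}\Theta$ we have $\varphi(x)\leqq_{K_q}y$, and hence $h(\varphi(x))\leqq_{K_s}h(y)\leqq_{K_s}z$. The monotonicity of $f_i$, $g_i$ and $l$ then gives $\Theta(\xi)\ge F(x)-\langle x^*,x\rangle$. For every $x\in\operatorname{dom}F$, equality holds at $y=\varphi(x)$, $z=h(y)$. Therefore $x^*\in\partial F(\bar x)$ if and only if $\bar\xi$ minimizes $\Theta$ over $V$.

It remains to read off the four conditions of Lemma 1. Write
$$\xi_n^*=(w_n^*-x^*,x_n^*,y_n^*,(u_n^{i*})_i,(w_n^{i*})_i,r_n^*,t_n^*,z_n^*).$$

- The inclusion $\xi_n^*\in\partial\Theta(\xi_n)$ is (4), by (O1) and Lemma 2.
- The condition $P\xi_n^*\to0$ means that $\langle\xi_n^*,\xi\rangle\to0$ for every $\xi\in V$. Collecting the coefficients of $x$, $y$ and $z$ shows that this is (5).
- The condition $\xi_n\to\bar\xi$ is (6).
- By (O1), $\Delta_\Theta(\xi_n,\xi_n^*)$ is a sum of $2p+4$ nonnegative gaps, so it tends to $0$ if and only if each of them does. The linear term cancels from the gap of the first summand, and the negatives of these gaps are the expressions in (7). □

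*Remark 1* By (3), the sequences can be chosen so that every point in (6) is within $2/n$ of its limit and the absolute values of the expressions in (7) add up to less than $1/n^2$.

## 4 Optimality Conditions for $(\mathcal{BMFP})$

We adopt the assumptions of [4, Section 4]:

- $A\subseteq\mathbb R^m$ is nonempty, closed and convex, $B\subseteq\mathbb R^d$ is nonempty, compact and convex, and $K_s\subseteq\mathbb R^s$ is a closed cone;
- $f:\mathbb R^m\times\mathbb R^d\to\mathbb R$ is convex;
- $f_i,-g_i:\mathbb R^{m+1}\to\mathbb R$ are convex and nondecreasing, where $\mathbb R^{m+1}$ is ordered by $\mathbb R^{m+1}_+$;
- $h:\mathbb R^{m+1}\to\mathbb R^s\cup\{+\infty\}$ is proper, $K_s$-convex, $K_s$-epi closed and nondecreasing;
- $f_i(x,v(x))\ge0$ and $g_i(x,v(x))>0$ on the feasible set $\mathcal A:=\{x\in A:h(x,v(x))\in-K_s\}$.

The minimum defining $v$ is attained. The function $v$ is finite and convex, hence continuous. Thus $\varphi(x):=(x,v(x))$ has the closed convex epigraph
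$$\mathbb E:=\{(x,y,\theta):y-x\in\mathbb R^m_+,\ v(x)\le\theta\}.$$
Fix $\bar x\in\mathcal A$ and put
$$\bar y:=\varphi(\bar x),\qquad\eta_i:=\frac{f_i(\bar y)}{g_i(\bar y)}\ge0,\qquad D_i:=(f_i-\eta_ig_i)\circ\varphi .$$
Since the outer maps are convex and nondecreasing, the set $\mathcal A$ and the finite functions $D_i$ are convex. Moreover $D_i(\bar x)=0$.

We begin with the scalarization of Dinkelbach [21] and Geoffrion [20].

**Proposition 1**

*(a) The point $\bar x$ is efficient if and only if $\sum_iD_i\ge0$ on $\{x\in\mathcal A:D_i(x)\le0\text{ for all }i\}$.*

*(b) It is weakly efficient if and only if $\sum_i\lambda_iD_i\ge0$ on $\mathcal A$ for some $\lambda\in\mathbb R^p_+\setminus\{0\}$.*

*(c) Suppose that there are constants $\gamma_1,\gamma_2$ with*
$$0<\gamma_1\le g_i(x,v(x))\le\gamma_2\qquad\text{for all }x\in\mathcal A\text{ and all }i.\tag{8}$$
*Then $\bar x$ is properly efficient if and only if $\sum_i\lambda_iD_i\ge0$ on $\mathcal A$ for some $\lambda\in\operatorname{int}\mathbb R^p_+$.*

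*Proof* The increments of the objectives are $Q_i=D_i/(g_i\circ\varphi)$, so $Q_i$ and $D_i$ have the same sign on $\mathcal A$. This gives (a) and, together with (F2), it gives (b).

Under (8), condition (2) holds for some $M>0$ if and only if
$$\max_iD_i^-\le M'\max_jD_j^+\quad\text{on }\mathcal A\tag{9}$$
holds for some $M'>0$. Condition (9) forces $\max_jD_j\ge0$, and therefore $\max_j\big(\sum_iD_i+pM'D_j\big)\ge0$ on $\mathcal A$. Let $\mu_j$ be the convex weights that (F2) provides for these $p$ functions. Then $\lambda_j:=1+pM'\mu_j$ has the required property.

Conversely, if all $\lambda_i>0$ and $\sum_i\lambda_iD_i\ge0$, then $\sum_i\lambda_iD_i^-\le\sum_j\lambda_jD_j^+$. This gives (9) with $M'=\sum_j\lambda_j/\min_i\lambda_i$. □

For $\theta\ge0$, $x\in\mathbb R^m$ and $b\in B$, define
$$\mathcal S(\theta,x,b):=\{c\in\mathbb R^m:(c,0)\in\theta\,\partial f(x,b)+\{0\}\times N_B(b)\}.$$

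**Lemma 3** *If $\theta\ge0$, $b\in B$ and $f(x,b)=v(x)$, then $\partial(\theta v)(x)=\mathcal S(\theta,x,b)$.*

*Proof* We have $c\in\partial(\theta v)(x)$ if and only if $(x,b)$ minimizes $(x',b')\mapsto\theta f(x',b')-\langle c,x'\rangle$ over $\mathbb R^m\times B$. Now apply (F1). The identity $\partial(\theta f)=\theta\,\partial f$ holds also for $\theta=0$, because $\partial f(x,b)\ne\emptyset$. □

*Remark 2* The set called $\mathcal S$ in [4, Lemma 3] includes a translation by a multiplier. In [4, Theorems 3–5 and Example 1], that multiplier has already been subtracted on the left of the inclusion $x_n^*-y_n^*\in\mathcal S(\theta_n^*,x_n,b_n)$. The set meant there is the one defined above.

All three optimality conditions are instances of one system. Let $(H,K)$ be either $(h,K_s)$ or $(h',K_s\times\mathbb R^p_+)$, where
$$h':=(h,\ f_1-\eta_1g_1,\ \dots,\ f_p-\eta_pg_p),\qquad\operatorname{dom}h':=\operatorname{dom}h.$$
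Put $\bar z:=H(\bar y)$. For $\lambda\in\mathbb R^p_+$, we say that *condition $\mathcal C(\lambda,H,K)$ holds* if there are sequences
$$w_n\in A,\quad(x_n,y_n,\theta_n)\in\mathbb E,\quad b_n\in B\text{ with }f(x_n,b_n)=v(x_n),\quad(r_n,t_n)\in\operatorname{epi}H,\quad z_n\in-K,$$
$$w_n^*,x_n^*\in\mathbb R^m,\quad(y_n^*,\theta_n^*)\in\mathbb R^m_+\times\mathbb R_+,\quad t_n^*,z_n^*\in K^*,\quad r_n^*,u_n^i,w_n^i,u_n^{i*},w_n^{i*}\in\mathbb R^{m+1}$$
such that

$$\begin{cases}
w_n^*\in N_A(w_n),\quad u_n^{i*}\in\partial(\lambda_if_i)(u_n^i),\quad w_n^{i*}\in\partial(-\lambda_i\eta_ig_i)(w_n^i),\\
x_n^*-y_n^*\in\mathcal S(\theta_n^*,x_n,b_n),\quad\langle y_n^*,y_n-x_n\rangle+\theta_n^*(\theta_n-v(x_n))=0,\\
r_n^*\in\partial(t_n^*\circ H)(r_n),\quad\langle t_n^*,t_n-H(r_n)\rangle=0,\quad\langle z_n^*,z_n\rangle=0,
\end{cases}$$

$$w_n^*+x_n^*\to0,\qquad\sum_{i=1}^p(u_n^{i*}+w_n^{i*})+r_n^*-(y_n^*,\theta_n^*)\to0,\qquad z_n^*-t_n^*\to0,$$

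$$w_n,\,x_n\to\bar x,\qquad(y_n,\theta_n),\,r_n,\,u_n^i,\,w_n^i\to\bar y,\qquad t_n,\,z_n\to\bar z,$$

and

$$\begin{cases}
\lambda_i\big(f_i(u_n^i)-f_i(\bar y)\big)-\langle u_n^{i*},u_n^i-\bar y\rangle\to0,\\
-\lambda_i\eta_i\big(g_i(w_n^i)-g_i(\bar y)\big)-\langle w_n^{i*},w_n^i-\bar y\rangle\to0,\\
\langle w_n^*,w_n-\bar x\rangle\to0,\qquad\langle z_n^*,z_n-\bar z\rangle\to0,\\
\langle y_n^*,y_n-\bar x\rangle+\theta_n^*(\theta_n-v(\bar x))-\langle x_n^*,x_n-\bar x\rangle\to0,\\
\langle t_n^*,t_n-\bar z\rangle-\langle r_n^*,r_n-\bar y\rangle\to0.
\end{cases}$$

**Theorem 2** *Under the assumptions of this section, a point $\bar x\in\mathcal A$ is*

*(a) efficient for $(\mathcal{BMFP})$ if and only if $\mathcal C((1,\dots,1),h',K_s\times\mathbb R^p_+)$ holds;*

*(b) weakly efficient if and only if $\mathcal C(\lambda,h,K_s)$ holds for some $\lambda\in\mathbb R^p_+\setminus\{0\}$;*

*(c) under (8), properly efficient if and only if $\mathcal C(\lambda,h,K_s)$ holds for some $\lambda\in\operatorname{int}\mathbb R^p_+$.*

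*Proof* By Proposition 1, each efficiency property is equivalent to $0\in\partial F(\bar x)$ for the indicated $(H,K)$ and some $\lambda$ of the indicated kind, where
$$F:=\sum_i(\lambda_if_i)\circ\varphi+\sum_i(-\lambda_i\eta_ig_i)\circ\varphi+\delta_{-K}\circ H\circ\varphi+\delta_A .$$
These data satisfy the assumptions of Section 3. Indeed, the functions $\lambda_if_i$, $-\lambda_i\eta_ig_i$ and $f_i-\eta_ig_i$ are convex, continuous and nondecreasing, so $h'$ inherits the properties of $h$. The function $\delta_{-K}$ is nondecreasing because $-K-K\subseteq-K$.

Apply Theorem 1. Write $(y_n,\theta_n)$, $-(y_n^*,\theta_n^*)$ and $-t_n^*$ for its $y_n$, $y_n^*$ and $t_n^*$, and let $b_n$ be any minimizer of $f(x_n,\cdot)$ over $B$. By Lemma 3,
$$\partial\big((y_n^*,\theta_n^*)\circ\varphi\big)(x_n)=y_n^*+\partial(\theta_n^*v)(x_n)=y_n^*+\mathcal S(\theta_n^*,x_n,b_n).$$
By (O2), the inclusion $z_n^*\in N_{-K}(z_n)$ means that $z_n^*\in K^*$ and $\langle z_n^*,z_n\rangle=0$. With these substitutions, (4)–(7) is exactly $\mathcal C(\lambda,H,K)$. □

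*Remark 3* Parts (b) and (c) are Theorems 4 and 5 of [4], and part (a) is its Theorem 3. To recover the notation of the latter, split our vectors $t_n,z_n,\bar z\in\mathbb R^s\times\mathbb R^p$ as $(t_n,\beta_n)$, $(z_n,\alpha_n)$ and $(\bar z,\bar\beta)$, and split $t_n^*,z_n^*$ in the same way. In the resulting equation $\langle z_n^*,z_n\rangle+\langle\alpha_n^*,\alpha_n\rangle=0$ both terms are nonpositive, so it holds if and only if both vanish.

The following example shows that the multipliers may have to be unbounded. This is why (3) controls only the gap and $P\xi^*$, and not $\xi^*$ itself.

*Example 1* Take $m=d=p=s=1$, $A=\mathbb R$, $B=[0,1]$, $K_s=\mathbb R_+$ and
$$f(x,b)=x^2+b,\qquad f_1(x,\theta)=1+x,\qquad g_1=1,\qquad h(x,\theta)=\theta .$$
Then $v(x)=x^2$, $\mathcal A=\{0\}$ and $\mathcal S(\theta,x,0)=\{2\theta x\}$. Condition $\mathcal C(1,h,\mathbb R_+)$ holds at $\bar x=0$ with
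$$x_n=y_n=-\frac1{2n},\quad\theta_n=x_n^2,\quad y_n^*=1,\quad\theta_n^*=t_n^*=z_n^*=n,\quad u_n^{1*}=(1,0),\quad r_n^*=(0,n),$$
and all other sequences equal to zero. The only nonzero expression in the last group of limits is $y_n+n\theta_n=-1/(4n)$.

On the other hand, any sequences satisfying this condition have $x_n^*\to0$ and $y_n^*\to1$. Hence $2\theta_n^*x_n\to-1$, and since $x_n\to0$ we must have $\theta_n^*\to\infty$.

## 5 Conclusions

The sequential formula of [4] says that a separable convex function is minimal over a subspace at a given point. One projection onto a thickened epigraph certifies this up to any prescribed error, and the formula is that certificate written in coordinates. The three optimality theorems for $(\mathcal{BMFP})$ then follow by scalarization. Like the theorems proved in [4], our argument is finite-dimensional. We neither use nor reprove the Banach space sum rule of [5].
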